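# The Cost of Optimizing Macro-F1: A Square Root per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-F1, the average of the per-class F-measures, is a standard score for multiclass problems with imbalanced labels. Efficient consistent methods exist for measures that are concave in the confusion matrix, and for a single ratio of linear functions of it. Macro-F1 is a sum of $C$ ratios, one per class, and the cost of optimizing it has remained open.

We show that, under standard hypotheses, reaching accuracy $\epsilon$ takes time $\epsilon^{-\Theta(C)}$ even when the class probabilities are known. Our method, **SPRIG**, makes $O(1/\sqrt\epsilon)^{C}\epsilon^{-2}$ calls to a cost-sensitive learner and uses polynomial memory. Under the Strong Exponential Time Hypothesis the exponent $C/2$ is optimal up to $o(C)$, already for hypothesis classes on which cost-sensitive learning is a linear scan. When all classifiers are allowed, an exponent $\lambda C$ would solve Max-Cut on $n$ vertices in time about $2^{2\lambda n}$. The Exponential Time Hypothesis therefore rules out an efficient Bayes-consistent method.

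## 1 Introduction

When some classes are rare, accuracy says little about them. It is common to compute the F-measure of each class and average the results. This score, macro-F1, is not an average of losses on individual examples, and predicting the most probable class does not maximize it.

The main tool for such measures is linearization, which replaces the measure by a sequence of cost-sensitive problems with adaptively chosen costs. It works for concave measures and for a single ratio (Narasimhan et al., 2015a,b, 2024). Macro-F1 is neither. The general fallback is a search over cost matrices, which takes time exponential in $C^2$. Generic schemes for sums of ratios take time about $\epsilon^{-C}$. It has not been known whether a search of this kind is necessary, or how large it must be.

We show that a search over about $1/\sqrt\epsilon$ values per class suffices. Our main results are lower bounds in two settings.

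**List classes.** Instances come in blocks, and each block must be labeled from an explicit list of candidates, as in reranking for sequence labeling. Here we prove that the exponent $C/2$ is optimal under the Strong Exponential Time Hypothesis (SETH).

**The unrestricted class.** Every classifier is allowed, so the target is the Bayes-optimal macro-F1 and any difficulty is due to the measure itself. We prove that a time bound of $\epsilon^{-\lambda C}$ transfers to a bound of about $2^{2\lambda n}$ for Max-Cut.

**Table 1.** The constant $\lambda$ in the running time $\epsilon^{-\lambda C}$. Here $\omega\ge2$ is the matrix multiplication exponent.

| Setting | Generic schemes | SPRIG | Lower bound | Assumption |
|---|---|---|---|---|
| List classes | $1$ | $1/2$ | $1/2$ | SETH |
| Unrestricted | $1$ | $1/2$ | $>0$ | Exponential Time Hypothesis (ETH) |
| Unrestricted | $1$ | $1/2$ | $\omega/6$ | Max-Cut needs time $2^{\omega n/3}$ |
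| Unrestricted, low memory | $1$ | $1/2$ | $1/2$ | Low-memory Max-Cut needs time $2^n$ |

The difficulty in the lower bounds is precision. To reach the exponent $C/2$, each class must choose among $N$ states while a violated constraint costs $N^{-2-o(1)}$. First-order expansions of the F-measure are too coarse for this, so we use an exact linearization that accounts for the changing denominators.

## 2 Related Works

The binary F-measure can be optimized by thresholding class probabilities or by cost-sensitive classification (Koyejo et al., 2014; Parambath et al., 2014). Narasimhan et al. (2015a) give stochastic methods for concave and pseudo-linear binary measures. The inner loop of SPRIG uses their technique of taking gradient steps on dual weights within a bounded region. We combine it with a cost-sensitive oracle, as in the multiclass framework of Narasimhan et al. (2015b, 2024). That framework lists macro-F1 among its examples, but its efficient algorithms do not cover it. Wang and Dai (2025) treat a closely related segmentation objective greedily.

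Schultheis et al. (2024) note that macro-averaged F-measures are sums of ratios, and that such sums are NP-hard to optimize in general (Matsui, 1996; Schaible and Shi, 2003). This does not imply hardness for macro-F1, whose ratios and feasible set are both special. We know of no published lower bound for macro-F1 itself. The generic schemes in Table 1 are those of Depetrini and Locatelli (2011) and Mittal and Schulz (2013).

Several of our ingredients are classical. Our concave minorant is a truncation of the quadratic transform of Shen and Yu (2018). Grids of spacing $\sqrt\epsilon$ appear in low-rank quadratic programming (Vavasis, 1992). Grouping Boolean variables to obtain tight exponents follows Pătraşcu and Williams (2010), and encoding clauses by residues modulo primes goes back to Stockmeyer and Meyer (1973). Knauer et al. (2015) prove related hardness results, parameterized by dimension, for norm maximization.

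## 3 Problem Setting

An instance consists of a finite set $\mathcal X$, rational masses $\mu(x)$, rational class probabilities $\eta_c(x)$ for $C$ classes, and a class $\mathcal H$ of labelings of $\mathcal X$. A *classifier* is a mixture of members of $\mathcal H$, and $h_c(x)$ is the probability that it predicts $c$ at $x$. Let $\pi_c=\sum_x\mu(x)\eta_c(x)>0$ and
$$
\mathrm{TP}_c=\sum_x\mu(x)\eta_c(x)h_c(x),\qquad D_c=\pi_c+\sum_x\mu(x)h_c(x),\qquad v_c=\frac{\mathrm{TP}_c}{D_c}\le\frac12 .
$$
The macro-F1 of $h$ is $\Psi(h)=\frac2C\sum_cv_c$. It is invariant under scaling of $\mu$, so we do not normalize the masses. A classifier is *$\epsilon$-optimal* if its score is within $\epsilon$ of the best score of any classifier.

A *cost-sensitive oracle* maximizes a given linear function of the $\mathrm{TP}_c$ and $D_c$ over $\mathcal H$. A *list class* is given by a partition of $\mathcal X$ into blocks and a list of allowed labelings for each block. Its oracle scans the lists. The *unrestricted class* is the list class with singleton blocks and all labels allowed. We write $L$ for the bit length of an instance.

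**Definition 1 (Exponent).** An algorithm has *exponent* $\lambda$ if, with probability at least $2/3$, it outputs a polynomial-size description of an $\epsilon$-optimal classifier in time
$$f(C)\,(L/\epsilon)^{o(C)}\,\epsilon^{-\lambda C}$$
for some function $f$. It is *low-memory* if it uses space $f(C)(L/\epsilon)^{o(C)}$.

Giving the distribution explicitly isolates the computational question. Errors of size $\zeta$ in $\mathrm{TP}_c$ and $D_c$ change $v_c$ by at most $2\zeta/\pi_c$. So an algorithm run on a sample is a learner whenever these quantities converge uniformly over $\mathcal H$. Our lower bounds also apply to learners (Appendix F).

We use the randomized forms of two hypotheses (Impagliazzo and Paturi, 2001; Impagliazzo et al., 2001). ETH says that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH says that for every $\delta>0$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\delta)n})$.

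## 4 Optimizing Macro-F1

### 4.1 A Primal-dual Method over a Grid of Prices

Write $v_c=R_c/d_c$, where $R_c=\mathrm{TP}_c/\pi_c\in[0,1]$ and $d_c=D_c/\pi_c\ge1$. A single ratio exceeds a level $v$ exactly when $R-vd>0$ (Dinkelbach, 1967). With several ratios, each of these linear tests also needs a weight $u$, which gives the linearization $v+u(R-vd)$.

We search only over the product $uv=p^2$, which is the price of predicting the class. The weight $u$ is then tuned adaptively. For $p\in[0,1]$, with the convention $0/0=0$, define
$$
\Phi_p(R,d)=\min_{u\in[p,1]}\Big\{uR+\frac{p^2}{u}\Big\}-p^2d .
$$

**Lemma 2.** Let $R\in[0,1]$ and $d\ge1$. Then $\Phi_p(R,d)\le R/d$ for all $p\in[0,1]$. For every integer $m\ge1$, some $p$ in the grid $\mathcal G_m=\{(i/m)^2:0\le i\le m\}$ satisfies $\Phi_p(R,d)\ge R/d-4/m^2$.

Each $\Phi_p$ is concave, so for fixed prices a primal-dual method applies.

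> **Algorithm 1. SPRIG: Square-root PRIce Grid**
>
> Set $m=\lceil4/\sqrt\epsilon\rceil$ and $T=\lceil8/\epsilon\rceil^2$. For each $p\in\mathcal G_m^C$:
>
> 1. Set $u_c=1$ for all $c$.
> 2. For $i=1,\dots,T$:
>    - Call the oracle to find $h^i\in\arg\max_{h\in\mathcal H}\sum_c\big(u_cR_c(h)-p_c^2d_c(h)\big)$.
>    - Replace each $u_c$ by $u_c-\big(R_c(h^i)-p_c^2/u_c^2\big)/\sqrt T$, projected onto $[p_c,1]$ and rounded to the nearest multiple of $1/(m^2T)$.
> 3. Form the candidate $\frac1T\sum_ih^i$.
>
> Return the candidate with the largest macro-F1.

### 4.2 Convergence Analysis for SPRIG

**Theorem 3.** For any class $\mathcal H$, SPRIG returns an $\epsilon$-optimal classifier after $(\lceil4/\sqrt\epsilon\rceil+1)^C\lceil8/\epsilon\rceil^2$ oracle calls. On list classes it has exponent $1/2$ and uses space polynomial in $L$ and $1/\epsilon$.

The proofs of Lemma 2 and Theorem 3 are in Appendices A and B. The number of calls does not depend on the class priors.

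## 5 Lower Bounds

### 5.1 A Reduction from Constraint Satisfaction

An instance of Max-$r$-CSP has $n$ Boolean variables, polynomially many constraints on at most $r$ variables each, and an integer $\nu$. The question is whether $\nu^*$, the least number of constraints violated by an assignment, is at most $\nu$. This includes $r$-SAT and, for $r=2$, Max-Cut and Max-2-SAT.

**Theorem 4.** Let $\delta>0$.

1. An algorithm with exponent $\lambda$ on list classes yields, for every $r$, a randomized algorithm for Max-$r$-CSP with running time $O(2^{(2\lambda+\delta)n})$.
2. An algorithm with exponent $\lambda$ on the unrestricted class yields the same for $r=2$.

If the given algorithm is low-memory, the resulting one uses space $O(2^{\delta n})$. Both statements hold even if the given algorithm works only when all class priors exceed a certain positive constant depending on $C$.

**Corollary 5.** Under SETH, the optimal exponent on list classes is exactly $1/2$. Under ETH, the optimal exponent on the unrestricted class is positive. In particular, no algorithm for that class runs in time $f(C)\,\mathrm{poly}(L,1/\epsilon)$.

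The first claim follows from Theorems 3 and 4. The second also uses the fact that Max-2-SAT needs time $2^{\Omega(n)}$ under ETH. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT (Garey et al., 1976).

Part 2 also locates the constant for the unrestricted class. The fastest algorithm we know for Max-Cut takes time $2^{\omega n/3+o(n)}$ and exponential space (Williams, 2005). Any $\lambda<\omega/6$ would improve on it. A low-memory algorithm with $\lambda<1/2$ would solve Max-Cut in time $(2-\gamma)^n$, for a fixed $\gamma>0$, with an arbitrarily small space exponent. We know of no such algorithm; see Woeginger (2008) for the polynomial-space question.

For the unrestricted class with unlimited memory, we leave the range between $\omega/6$ and $1/2$ open.

The reduction has three steps. Throughout, $k\ge2$ and $r\ge2$ are fixed and $C=k+2$. In the construction, constants in $O(\cdot)$ depend only on $k$. The degree of $\mathrm{poly}(N)$ is absolute.

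### 5.2 From Constraints to Hinge Functions

We first pack the variables into $k$ integers, so that each constraint depends on one linear form with small coefficients.

**Lemma 6.** From a Max-$r$-CSP instance one can compute, in time $\mathrm{poly}(N)$, integers $N=2^{n/k+o(n)}$ and $W,M=\mathrm{poly}(n)$ and a function
$$
P(\xi)=\sum_{j=1}^M\ \min_{i\in\mathbb Z,\ |i|\le WN}\big\{(w_j\cdot\xi-i)^2+\tau f_j(i)\big\},\qquad \tau=\frac1{M(W+1)^2}.
$$
Here $M$ is at least the number of constraints and $f_j(i)\in\{0,1\}$. Each $w_j\in\mathbb Z_{\ge0}^k$ has between $1$ and $r$ nonzero entries, and $\|w_j\|_1\le W$. The minimum of $P$ over $\mathbb R^k$ is $\tau\nu^*$, and it is attained in $\{0,\dots,N-1\}^k$.

We may assume $0\le\nu\le M$. Let $\Omega$ be a sufficiently large integer depending only on $k$. Constants in $O(\cdot)$ do not depend on $\Omega$. Set
$$
\sigma=\frac1{\Omega^3N^2W^2M},\qquad g=\sigma\tau,\qquad \beta_c=\frac45+\frac c{100k},\qquad\alpha_c=1-\beta_c\quad(1\le c\le k).
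$$
The number $g=N^{-2-o(1)}$ will be the cost of one violated constraint.

Define the boxes $\mathcal B=[\frac12,2]^k$ and $\mathcal S=[1,1+\frac1\Omega]^k$, and the functions
$$
s_1(y)=\sum_{c=1}^k\frac1{y_c},\qquad s_2(y)=\sum_{c=1}^k\frac{\beta_c-2/5}{y_c},\qquad\theta(s)=\frac{\Omega+k}{\Omega+s}.
$$
The sums $s_1$ and $s_2$ will describe how all the classes interact through a majority class. We guess their values $\bar s_1,\bar s_2\in[0,k]$ at the solution, as multiples of $g$, and penalize deviations from the guess. With $\Delta_i(y)=s_i(y)-\bar s_i$, our target function is
$$
F(y)=\theta(\bar s_1)\Delta_2(y)-\frac{\Delta_1(y)^2+\Delta_2(y)^2}{\Omega}-\sigma P\big(\Omega N(y-\mathbf 1)\big)+g\big(\nu+\tfrac12\big).\tag{1}
$$

**Lemma 7.** In time $\mathrm{poly}(N)$ one can compute a function
$$
H(y)=a_0+\sum_{c=1}^ka_cy_c+\sum_i\kappa_i\,(w_i\cdot y-t_i)_+
$$
with the following properties.

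1. $H\le F+g/8$ on $\mathcal B$, and $H\ge F-g/8$ on $\mathcal S$.
2. $|a_0|,\dots,|a_k|=O(1)$, $\kappa_i>0$, $\sum_i\kappa_i=O(1/\Omega)$, and $t_i\in[\frac12,2]$.
3. Each $w_i$ is a probability vector with at most $r$ nonzero entries, or has the form $2\mathbf e_c-\mathbf e_{c'}$.

The proofs are in Appendices C and D.

### 5.3 From Hinge Functions to a Distribution

We use a majority class $0$, classes $1,\dots,k$ that carry the variables, and a spare class $k+1$. Define the *bids* of the classes for a point $x$ by
$$
b_0(x,y)=\eta_0(x),\qquad b_c(x,y)=\beta_c+\Omega\big(\eta_c(x)-\alpha_c\big)y_c\quad(1\le c\le k).
$$
Unspecified class probabilities are zero. Every point is a singleton block with all labels allowed, unless stated otherwise.

**Contested points.** Consider a hinge $\kappa(w\cdot y-t)_+$ with $w$ supported within $\{c,c'\}$, where $1\le c<c'\le k$. Put $\rho=\beta_{c'}-\beta_c\in[\frac1{100k},\frac1{100}]$. Create a point $x$ with
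$$
\mu=\frac{\kappa t}\rho,\qquad\eta_c=\alpha_c+\frac{w_c\rho}{\Omega t},\qquad\eta_{c'}=\alpha_{c'}-\frac{w_{c'}\rho}{\Omega t},\qquad\eta_0=1-\eta_c-\eta_{c'} .
$$
Call $c$ its *first* class and $c'$ its *second* class. By construction,
$$
\mu(x)\big(b_c(x,y)-b_{c'}(x,y)\big)=\kappa(w\cdot y-t).\tag{2}
$$

If $w$ has more than two nonzero entries, it is a probability vector. For each $c$ in its support, create the point above with parameters $(\kappa w_c,\mathbf e_c,t)$. These points form one block with two allowed labelings: all get their first class, or all get their second class. Identity (2) then holds after summing over the block. Such blocks do not occur when $r=2$.

The contested points have total mass $O(1/\Omega)$. Let $A(y)$ be the sum, over these points, of the mass times the bid of the second class. It is affine, with coefficients $O(1/\Omega)$.

**Buffer points.** For each $c\in\{1,\dots,k\}$, create a point of mass $1/5$ with $\eta_c=\alpha_c$ and $\eta_0=\beta_c$. Classes $c$ and $0$ both bid $\beta_c$ for it. It lets class $c$ set its denominator independently of the contested points it wins.

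**Pure points.** For each $c\in\{1,\dots,k+1\}$, create a point of mass $m_c$ with $\eta_c=1$. We take $m_{k+1}=\Omega$.

**The background point.** One further point carries label mass $\mu\eta_c=B_c$ for each class $c=0,\dots,k+1$.

To fix the remaining parameters, prescribe $\pi_c=0.9\beta_c$ for $1\le c\le k$, and let
$$
G(y)=\sum_i\kappa_i(w_i\cdot y-t_i)_++A(y)+B_0+\sum_{c=1}^k\Big[\frac{\beta_c}5+m_c\beta_c(1+\Omega y_c)+\pi_c(\beta_c-\Omega\alpha_cy_c)\Big].
$$
We make three choices, in order.

1. Choose $m_1,\dots,m_k$ and then $B_0$ so that $G=H+\frac25(\Omega+k)$. Matching coefficients gives $m_c=0.9\alpha_c+O(1/\Omega)$ and $B_0=\frac25\Omega+O(1)$.
2. Choose $B_1,\dots,B_k$ to give the prescribed priors. Then $B_c=0.9\beta_c-1.1\alpha_c+O(1/\Omega)\in(0.4,0.6)$.
3. Choose $B_{k+1}$ so that $\sum_{c=0}^k\pi_c$, plus the mass of all points other than the pure point of class $k+1$, equals $\Omega+k$. Then $B_{k+1}=\frac15\Omega+O(1)$.

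For large $\Omega$ these choices define a valid instance of size $\mathrm{poly}(N)$. Its total mass is $O(\Omega)$, so the normalized priors are bounded below in terms of $k$.

Call a classifier *tidy* if it gives each pure point to its own class, gives the background point to class $0$, and never predicts a class of probability zero. Define
$$
V=\sum_{c=1}^k\alpha_c+\frac25-\frac{\bar s_2}\Omega,\qquad\Psi_0=\frac2C\Big(V+\frac{\Omega}{2\Omega+B_{k+1}}\Big).
$$
The next lemma is the exact linearization behind the reduction.

**Lemma 8.** Every classifier is matched or beaten by a tidy one. For a tidy $h$, the vector $y$ with $y_c=D_0/(\Omega D_c)$ lies in $\mathcal B$, and
$$
\frac{C\Omega}2\,\theta(s_1(y))\,\big(\Psi(h)-\Psi_0\big)\ \le\ H(y)-\theta(s_1(y))\,\Delta_2(y).\tag{3}
$$
Every $y\in\mathcal S$ arises from some tidy $h$ for which (3) is an equality.

Appendix E proves the lemma, and Appendix F deduces Theorem 4.

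## A Proof of Lemma 2

Let $p^*=\sqrt R/d\in[0,1]$. Then
$$2p\sqrt R-p^2d=R/d-d(p-p^*)^2.\tag{4}$$
If $p<\sqrt R$, the choice $u=p/\sqrt R$ lies in $[p,1]$, and (4) gives $\Phi_p\le R/d$. If $p\ge\sqrt R$, the choice $u=1$ gives
$$\Phi_p\le R-p^2(d-1)\le R(2-d)\le R/d.$$

For the second claim, let $p$ be the largest grid point not exceeding $p^*$. Then $\sqrt{p^*}-\sqrt p\le1/m$, so $p^*-p\le2\sqrt{p^*}/m$. Since $uR+p^2/u\ge2p\sqrt R$ for all $u$, identity (4) gives
$$\Phi_p\ge \frac Rd-\frac{4dp^*}{m^2}=\frac Rd-\frac{4\sqrt R}{m^2}\ge\frac Rd-\frac4{m^2}.\qquad\square$$

## B Proof of Theorem 3

Let $h^*$ be optimal, and choose each $p_c$ by applying Lemma 2 to $(R_c(h^*),d_c(h^*))$. Consider the inner loop for this $p$, with iterates $u^i$ and candidate $\bar h$. The function
$$\mathcal L(h,u)=\sum_c\big(u_cR_c(h)+p_c^2/u_c-p_c^2d_c(h)\big)$$
is affine in $h$, and convex and separable in $u$. Its partial derivatives in $u$ lie in $[-1,1]$ on $\prod_c[p_c,1]$.

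Online gradient descent with step $1/\sqrt T$ therefore has regret at most $\sqrt T$ per coordinate (Zinkevich, 2003). In that analysis, each rounding increases the squared distance to the comparator by at most $2/T$, which adds at most $\sqrt T$ to the regret. Hence
$$
\sum_cv_c(\bar h)\ \ge\ \min_u\mathcal L(\bar h,u)\ \ge\ \frac1T\sum_i\mathcal L(h^i,u^i)-\frac{2C}{\sqrt T}\ \ge\ \min_u\mathcal L(h^*,u)-\frac{2C}{\sqrt T}.
$$
The first step is Lemma 2, and the last holds because $h^i$ maximizes $\mathcal L(\cdot,u^i)$. By the choice of $p$,
$$\Psi(\bar h)\ge\Psi(h^*)-8/m^2-4/\sqrt T\ge\Psi(h^*)-\epsilon.$$
Only the current candidate and the best one so far need to be stored. $\square$

## C Proof of Lemma 6

Let $\ell=\lceil2\log_2n\rceil$, and split the variables into $\lceil n/\ell\rceil$ words of at most $\ell$ bits. Give each word its own prime in $(2^\ell,2^{\ell+1})$. There are enough primes for large $n$, by the prime number theorem.

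Distribute the words evenly over $k$ coordinates. A vector $z\in\mathbb Z^k$ encodes an assignment: a word in coordinate $c$ with prime $q$ is read from the low bits of $z_c\bmod q$. Let $N$ be the largest product of the primes in one coordinate. Then $\log_2N=n/k+O(n/\ell+\ell)$. By the Chinese remainder theorem, every assignment is encoded by some $z\in\{0,\dots,N-1\}^k$.

Suppose constraint $j$ touches words with primes $q_1,\dots,q_s$ in coordinates $c_1,\dots,c_s$, where $1\le s\le r$. Put $Q=q_1\cdots q_s$ and
$$w_j=\sum_{l=1}^s(Q/q_l)\,\mathbf e_{c_l}.$$
Then $w_j\cdot z\equiv(Q/q_l)z_{c_l}\pmod{q_l}$, and $Q/q_l$ is invertible modulo $q_l$. So $w_j\cdot z$ determines all these words, and we can define $f_j$ so that $f_j(w_j\cdot z)$ indicates a violation. We may take $W=r2^{(\ell+1)r}$.

Add $k$ dummy terms with $w_j=\mathbf e_c$ and $f_j=0$, and let $M$ be the total number of terms.

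If $z\in\{0,\dots,N-1\}^k$ encodes an optimal assignment, then $P(z)\le\tau\nu^*$. Conversely, suppose $P(\xi)<\tau\nu^*$, and let $i_j$ be the minimizer in term $j$. Since $\tau\nu^*\le(W+1)^{-2}$, we have $|w_j\cdot\xi-i_j|<1/(W+1)$ for all $j$.

The dummy terms then give $z\in\mathbb Z^k$ with $\|z-\xi\|_\infty<1/(W+1)$. It follows that $|w_j\cdot z-i_j|<1$, so $w_j\cdot z=i_j$. Hence $P(\xi)\ge\tau\sum_jf_j(w_j\cdot z)\ge\tau\nu^*$, a contradiction. $\square$

## D Proof of Lemma 7

**Step 1: functions of one linear form.** Expanding (1) gives
$$
F(y)=K_0+\sum_c\frac{A_c}{y_c}-\sum_{c,c'}\frac{Q_{cc'}}{y_cy_{c'}}-\sigma P\big(\Omega N(y-\mathbf 1)\big),
$$
where $|K_0|=O(1)$, $\frac25\le A_c=O(1)$, and $0<Q_{cc'}\le2/\Omega$. We use Feynman's identity
$$\frac1{y_cy_{c'}}=\int_0^1\frac{du}{\big(uy_c+(1-u)y_{c'}\big)^2}.$$
On $\mathcal B$ the integrand is monotone and lies in $[\frac14,4]$. So a Riemann sum with $m=1/g$ nodes has error at most $4g$. Replacing every product by such a sum gives a function $\tilde F$ with $|\tilde F-F|\le8k^2g/\Omega\le g/16$ on $\mathcal B$.

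Apart from $K_0$ and the terms $A_c/y_c$, every term of $\tilde F$ has the form $\phi(w\cdot y)$. Here $w$ is a probability vector with at most $r$ nonzero entries.

**Step 2: convexity.** For each such term we choose $K\ge0$ so that $\phi(z)+K(z-1)^2$ is convex on $[\frac12,2]$.

- For a node of a Riemann sum, $\phi(z)=-Q_{cc'}/(mz^2)$, and $K=48Q_{cc'}/m$ suffices.
- For term $j$ of $P$, take $w=w_j/\|w_j\|_1$ and $K=\sigma(\Omega N\|w_j\|_1)^2\le1/(\Omega M)$. With $\zeta=\Omega N\|w_j\|_1(z-1)$,
$$\phi(z)+K(z-1)^2=\sigma\max_{|i|\le WN}\{2i\zeta-i^2-\tau f_j(i)\}.$$
This function is convex. Its value at $z=1$ lies in $[-g,0]$, and its slopes in $z$ are at most $2/(\Omega^2M)$ in absolute value.

The numbers $K$ sum to $O(1/\Omega)$. We must subtract the quadratics just added. Put $\xi=y-\mathbf 1$, so that $w\cdot y-1=w\cdot\xi$. The identity
$$-2\xi_c\xi_{c'}=\tfrac12(2\xi_c-\xi_{c'})^2-2\xi_c^2-\tfrac12\xi_{c'}^2$$
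and the nonnegativity of the vectors $w$ give
$$
-\sum K(w\cdot\xi)^2=\sum_{c<c'}K'_{cc'}(2y_c-y_{c'}-1)^2-\sum_cK''_c(y_c-1)^2,
$$
with $0\le K'_{cc'},K''_c=O(1/\Omega)$. The second derivative of $A_c/y_c$ is at least $1/10$ on $[\frac12,2]$. So $A_c/y_c-K''_c(y_c-1)^2$ is convex there for large $\Omega$.

Thus $\tilde F=K_0+\sum_l\psi_l(w_l\cdot y)$. Each $w_l$ is as in property 3, and each $\psi_l$ is convex on the range of $w_l\cdot y$ over $\mathcal B$.

**Step 3: hinges.** For $y\in\mathcal S$, every $w_l\cdot y$ lies in $I=[1-\frac1\Omega,1+\frac2\Omega]$. The suprema over $I$ of the absolute values and slopes of the $\psi_l$ sum to $O(1)$.

The increases in slope across $I$ sum to $O(1/\Omega)$. Indeed, the smooth terms have second derivatives summing to $O(1)$, and the terms from $P$ have absolute slopes summing to $O(1/\Omega^2)$.

Replace each $\psi_l$ by the maximum of supporting lines at $m+1$ equally spaced points of $I$, including its endpoints. Let $H$ be the resulting function. By convexity, $H\le\tilde F$ on $\mathcal B$. On $I$, the error in $\psi_l$ is at most the spacing times its increase in slope. Hence, on $\mathcal S$,
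$$H\ge\tilde F-O(g/\Omega^2)\ge\tilde F-g/16.$$
This proves property 1.

Each maximum equals its first line plus hinges with kinks in $I$. The weights of these hinges are the successive increases in slope. This proves properties 2 and 3. There are $\mathrm{poly}(N)$ hinges, and all their parameters are rational and computable in time $\mathrm{poly}(N)$. $\square$

## E Proof of Lemma 8

**Tidy classifiers suffice.** Adding mass with $\eta_c(x)\ge v_c$ to class $c$ does not decrease $v_c$. Neither does removing mass with $\eta_c(x)\le v_c$. Also, $v_c\le1/2$ always.

Every point that is not pure has $\eta_0\ge1/2$. Specifically, up to $O(1/\Omega)$, it lies in $[0.6,0.62]$ at contested points, equals $\beta_c$ at buffers, and equals $2/3$ at the background. So class $0$ never loses by receiving such a point.

First move every pure point to its own class. Then move all remaining mass that is predicted as a class of probability zero to class $0$. Neither step lowers any $v_c$.

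Now fix $c\ge1$, and let $\eta$ be the probability of class $c$ at the background. For $c\le k$ we have $\eta=O(1/\Omega)$, and for $c=k+1$ we have $\eta=\frac13+O(1/\Omega)$. Every point that class $c$ holds has $\eta_c(x)\ge\eta$, and it holds its pure point. Hence
$$\mathrm{TP}_c-\eta D_c\ge m_c(1-\eta)-\eta\pi_c>0.$$
For $c=k+1$, the last step uses $m_{k+1}=\Omega$ and $\pi_{k+1}=\frac65\Omega+O(1)$. So $v_c>\eta$, and we may move the background to class $0$.

Only singleton blocks were changed, so the result is an allowed tidy classifier.

**The denominators.** Let $h$ be tidy. Class $k+1$ holds exactly its pure point, so $v_{k+1}=\Omega/(2\Omega+B_{k+1})$. The choice of $B_{k+1}$ gives
$$\sum_{c=0}^kD_c=\Omega+k.\tag{5}$$
Let $q_c\in[0,\frac15]$ be the buffer mass held by class $c$. Since $\pi_c+m_c=0.9+O(1/\Omega)$ and the contested mass is $O(1/\Omega)$,
$$D_c=0.9+q_c+O(1/\Omega)\qquad(1\le c\le k).\tag{6}$$
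Thus $D_0=\Omega+O(1)$ and $y\in\mathcal B$. Write $\theta=\theta(s_1(y))$. Substituting $D_c=D_0/(\Omega y_c)$ into (5) gives
$$D_0=\Omega\theta,\qquad D_c=\theta/y_c.\tag{7}$$

**The exact linearization.** Define
$$G_h=\sum_x\mu(x)\sum_{c=0}^kh_c(x)b_c(x,y)+\sum_{c=1}^k\pi_c(\beta_c-\Omega\alpha_cy_c).$$
Class $0$ contributes $\mathrm{TP}_0=D_0v_0$. Since $\Omega y_c=D_0/D_c$, each class $1\le c\le k$ contributes
$$\beta_cD_c+\Omega y_c(\mathrm{TP}_c-\alpha_cD_c)=\beta_cD_c+D_0(v_c-\alpha_c).$$
By (5) and (7), $\sum_{c=1}^k\beta_cD_c=\frac25(\Omega+k-D_0)+\theta s_2(y)$. Adding the contributions and using the definition of $V$, we obtain
$$\Omega\theta\Big(\sum_{c=0}^kv_c-V\Big)=G_h-\tfrac25(\Omega+k)-\theta\Delta_2(y).\tag{8}$$
The left side of (8) equals the left side of (3).

**Comparing $G_h$ with $G$.** The pure, buffer and background points contribute to $G_h$ exactly their terms in $G(y)$.

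At a contested point, the first and second classes each bid at least $0.8-0.08$. This holds because $|w_c|\le2$, $\rho\le0.01$, $t\ge\frac12$ and $y_c\le2$. Class $0$ bids less than $0.7$.

By (2), the contested points therefore contribute at most $A(y)+\sum_i\kappa_i(w_i\cdot y-t_i)_+$. Equality holds if each contested block goes to its first classes when $w_i\cdot y>t_i$, and to its second classes otherwise. Hence $G_h\le G(y)=H(y)+\frac25(\Omega+k)$, and (8) gives (3).

**Attaining equality.** Given $y\in\mathcal S$, assign the contested blocks as just described. We have $\theta(s_1(y))/y_c=1+O(1/\Omega)$. By (6), some $q_c=0.1+O(1/\Omega)$ therefore makes $D_c$ exactly $\theta(s_1(y))/y_c$.

Give the rest of each buffer to class $0$. Then (5) yields $D_0=\Omega\,\theta(s_1(y))$. So this tidy classifier has the prescribed vector $y$, and $G_h=G(y)$. $\square$

## F Proof of Theorem 4

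For every pair $\bar s_1,\bar s_2$ of multiples of $g$ in $[0,k]$, build the instance of Section 5.3. Run the given algorithm on it with
$$\epsilon=\frac g{8\Omega C}.$$
Accept if some returned classifier scores more than the value $\Psi_0$ of its instance. When $r=2$, all these instances use the unrestricted class.

By (1),
$$F(y)-\theta(s_1(y))\Delta_2(y)=g(\nu+\tfrac12)-\sigma P\big(\Omega N(y-\mathbf 1)\big)-E(y),\tag{9}$$
where
$$E=\big(\theta(s_1)-\theta(\bar s_1)\big)\Delta_2+\frac{\Delta_1^2+\Delta_2^2}\Omega.$$
For $\Omega\ge k$, the function $\theta$ is $(2/\Omega)$-Lipschitz on $[0,\infty)$. Together with $2|\Delta_1\Delta_2|\le\Delta_1^2+\Delta_2^2$, this gives
$$0\le E\le2(\Delta_1^2+\Delta_2^2)/\Omega.\tag{10}$$

**Soundness.** Suppose $\nu^*\ge\nu+1$. By Lemmas 6 and 7, (9) and (10), the right side of (3) is at most
$$g(\nu+\tfrac12)-g\nu^*+g/8<0$$
for every guess and every $y\in\mathcal B$. By Lemma 8, every classifier scores less than $\Psi_0$, so we reject.

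**Completeness.** Suppose $\nu^*\le\nu$. Let $z\in\{0,\dots,N-1\}^k$ minimize $P$, and put $y=\mathbf 1+z/(\Omega N)\in\mathcal S$. Some guess has $|\Delta_1(y)|,|\Delta_2(y)|\le g$. For this guess, $E(y)\le4g^2/\Omega\le g/8$, so the right side of (3) is at least
$$g/2-g/8-g/8=g/4.$$
Since $\theta\le2$, the equality case of Lemma 8 gives a classifier with
$$\Psi\ge\Psi_0+\frac g{4\Omega C}=\Psi_0+2\epsilon.$$
With probability at least $2/3$ the algorithm returns a classifier with score at least $\Psi_0+\epsilon$, and we accept.

**Resources.** There are $\mathrm{poly}(N)$ instances, each of size $\mathrm{poly}(N)$, and $1/\epsilon=N^2\mathrm{poly}(n)$. Recall that $C=k+2$ and $N=2^{n/k+o(n)}$. The total time is therefore
$$2^{(2\lambda+\delta_k)n+o(n)},$$
where $\delta_k\to0$ as $k\to\infty$. If the given algorithm is low-memory, processing the guesses one at a time uses space $2^{\delta'_kn+o(n)}$, where also $\delta'_k\to0$. Fixing $k$ large enough proves the theorem. $\square$

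The same reduction applies to a learner that draws samples and returns a procedure for predicting with its classifier, provided learning and prediction obey the bounds of Definition 1. We sample from the constructed distribution to run the learner. Since the priors are bounded below, $\mathrm{poly}(N)$ further samples estimate all the returned scores to within $\epsilon/3$ with high probability. We accept if some estimate exceeds $\Psi_0+\epsilon/2$.
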